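\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Optimal Estimation of the Conditional Tail Expectation of aggregate heavy-tailed losses: portfolios larger than the sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From $n$ observed losses with tail index $\alpha$, we estimate the distribution and the conditional tail expectation ($CTE$) of the total of $m$ new losses. When the variance is finite, this distribution can be estimated only for $m=o(n)$. We show that an infinite variance allows much larger portfolios, and we determine exactly how large. In Hall's model with $1<\alpha<2$ and second-order exponent $\beta$, consistent estimation is possible if and only if $m=o(n^{\kappa})$, where
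\[
\kappa=1+\frac{(2-\alpha)(\beta-\alpha)}{(\alpha-1)(2\beta-\alpha)} .
\]
For $\alpha\le1$, even $\log m$ may grow like a power of $n$. These thresholds follow from minimax rates, exact up to constants, for every $m$ and for a general second-order envelope. We also find the minimax rates for the centred total and for the $CTE$ at ordinary and extreme levels, and we give a data-driven estimator which reaches every attainable accuracy. Bias reduction increases $\kappa$, while under regular variation alone the barrier $m=o(n)$ returns.
\end{abstract}

\section{Introduction and Motivation}\label{sect-1}
An insurer fixes its capital by applying a risk measure to a distribution that it knows only through past losses. The usual choices are the Value-at-Risk, which is a quantile, and the $CTE$, which averages the quantiles above a given level and is coherent in the sense of Artzner et al. (1999) \cite{artzner}.

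Large claims are often modelled with a finite mean and an infinite variance. In this range, Peng (2001) \cite{peng} estimated the mean after replacing the largest observations by a fitted Pareto tail, and Necir et al. (2010) \cite{necir} did the same for the $CTE$. Bias-reduced versions were proposed by Brahimi et al. (2013) \cite{brahimi} and by Laidi, Rassoul and Ould Rouis (2020) \cite{laidi}, whose paper is our starting point. All these works measure the risk of a single loss.

Capital, however, is held against the total of a portfolio, whose size $m$ may well exceed the number $n$ of recorded losses. For a finite variance this problem was studied by Kr\"atschmer and Z\"ahle \cite{kz} and by Lauer and Z\"ahle \cite{lz}. The unknown mean then causes an error of order $m/\sqrt n$, which is as large as the fluctuations of the total once $m$ is comparable to $n$. For an infinite variance, resampling the data also fails at $m=n$ (Athreya \cite{athreya}). Hall and Jing \cite{halljing} compared the subsample bootstrap with asymptotic approximations for the centred total; see also \cite{cornea}. Resampling from an empirical distribution with a fitted Pareto tail has been used in econometrics \cite{davidson}. Lower bounds are available for the tail index and for high quantiles \cite{hallwelsh,drees,novak}. We know of no result which gives the best possible accuracy for an infinite-variance total, or the largest portfolio that a sample can support. This paper answers both questions.

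Let $X\ge0$ be a loss with cumulative distribution function (cdf) $F$, quantile function $\mathbf Q$ and mean $\mu\le\infty$, and write $q(s)=\mathbf Q(1-s)$. Its $CTE$ at level $t$ is
\[
\mathbb C(t)=\frac1{1-t}\int_0^{1-t}q(s)\,ds .
\]
Let $S_m$ be the sum of $m$ independent copies of $X$, with cdf $F^{*m}$ and $CTE$ $\mathbb C_m(t)$. When $\mu$ is finite, $F^{\circ m}$ denotes the cdf of $S_m-m\mu$, and $\mathbb L_m(t)=\mathbb C_m(t)-m\mu$ is the risk loading.

Put $\gamma=1/\alpha$ and $\ell(x)=1+\log\max(x,1)$. An \emph{envelope} is a positive nondecreasing function $A$ on $(0,1]$ with $A(0+)=0$ and $A(2s)/A(s)$ bounded. Fix an envelope and $s_0\in(0,1/2)$. We assume that $q(s_0)>0$ and
\begin{equation}\label{H}
\left|\log\frac{q(u)}{q(s)}-\gamma\log\frac su\right|\le A(s)\,\ell(s/u),\qquad 0<u\le s\le s_0 .
\end{equation}
By Potter's bounds \cite{dehaan}, every $F$ with a regularly varying tail satisfies (\ref{H}) for some $A$ and $s_0$. Hall's model \cite{hall},
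\begin{equation}\label{hall}
1-F(y)=c_1y^{-\alpha}+c_2y^{-\beta}+o(y^{-\beta}),\qquad c_1>0,\ c_2\ne0,\ \beta>\alpha,
\end{equation}
corresponds to $A(s)=Ms^\lambda$ with $\lambda=\beta/\alpha-1$. Nothing is assumed about the body of $F$, and $F$ need not be continuous.

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of an independent sample from $F$, and let $q_n(s)=X_{n-\lfloor ns\rfloor:n}$. As in \cite{peng,necir}, we combine the estimators of Hill \cite{hill} and Weissman \cite{weissman}:
\[
\wh\gamma_k=\frac1k\sum_{i=1}^k\log\frac{X_{n-i+1:n}}{X_{n-k:n}},\qquad
\wh q(s)=\begin{cases}X_{n-k:n}\,\big(\frac{k}{ns}\big)^{\wh\gamma_k},& s<k/n,\\ q_n(s),& s\ge k/n.\end{cases}
\]
Substituting $\wh q$ for $q$ defines $\wh\mu$, $\wh F^{*m}$, $\wh F^{\circ m}$, $\wh{\mathbb C}_m(t)$ and $\wh{\mathbb L}_m(t)$. They may be given arbitrary values when undefined; under our assumptions this has probability tending to zero.

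Section \ref{sect-2} states the results, and Section \ref{sect-3} evaluates them on the models used in \cite{laidi}. Section \ref{sect-4} concludes. All proofs are in Section \ref{sect-5}.

\section{Main results and their practical implementation}\label{sect-2}
The envelope determines the intermediate sequence
\[
k_n=\max\{k\le n:\ kA^2(k/n)\le1\}.
\]
In Hall's model $k_n\asymp n^{2\lambda/(2\lambda+1)}$. Fix $\gamma=1/\alpha$, and let $\mathcal H_n$ be the class of laws which satisfy (\ref{H}) with some exponent within $k_n^{-1/2}$ of $\gamma$. This localization strengthens the lower bounds, and our estimators do not use $\gamma$.

We call $r_n$, which may depend on $F$, the \emph{minimax rate} if two properties hold. First, some estimator has error $O_\PP(r_n)$ uniformly over the class. Second, there is $c>0$ such that, for large $n$, every estimator has error at least $cr_n$ with probability at least $1/4$ under some member of the class. The error of an estimated cdf is measured in the supremum norm $\|\cdot\|$. The portfolio size $m=m_n$ is an arbitrary sequence.

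For $x\ge1$ set
\[
\psi_\gamma(x)=\ell(x)+\int_1^xu^{-\gamma}\ell(x/u)\,du\ \asymp\
\begin{cases}x^{1-\gamma},&\gamma<1,\\ \ell^2(x),&\gamma=1,\\ \ell(x),&\gamma>1.\end{cases}
\]

\begin{theorem}\label{th-law}
Let $k=k_n$ and $x=mk/n$.
\begin{enumerate}
\item[(a)] If $0<\alpha<2$, the minimax rate for $F^{*m}$ over $\mathcal H_n$ is
\begin{equation}\label{rate}
r_n=\begin{cases}\sqrt{m/n},&x<1,\\ \min\{1,\psi_\gamma(x)/\sqrt k\},&x\ge1.\end{cases}
\end{equation}
\item[(b)] If $1<\alpha<2$ and $x\ge1$, the minimax rate for $F^{\circ m}$ is $\min\{1,\ell(x)/\sqrt k\}$.
\item[(c)] If $\alpha>2$, the minimax rate for $F^{*m}$ is $\min\{1,\sqrt{m/n}\}$.
\end{enumerate}
For $\alpha<2$ and $x\ge1$, the rates are attained by $\wh F^{*m}$ and $\wh F^{\circ m}$. The rate $\sqrt{m/n}$ is attained by the empirical cdf of disjoint block sums.
\end{theorem}

For $1<\alpha<2$, the rate (\ref{rate}) tends to zero exactly when
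\[
m=o\big(n\,k_n^{(2-\alpha)/(2\alpha-2)}\big).
\]
Thus every envelope allows portfolios of larger order than the sample. With $m=n$, part (b) gives the best possible accuracy in the bootstrap problem of \cite{athreya,halljing}, and shows that resampling $n$ values from $\wh q$ achieves it.

\begin{corollary}\label{cor-hor}
Let $A(s)=Ms^\lambda$ and
\[
\kappa(\lambda)=1+\frac{2-\alpha}{\alpha-1}\cdot\frac{\lambda}{2\lambda+1}.
\]
An estimator of $F^{*m}$ which is uniformly consistent over $\mathcal H_n$ exists if and only if
\[
\begin{array}{ll}
m=o(n)&\text{when }\alpha\ge2,\\[2pt]
m=o(n^{\kappa(\lambda)})&\text{when }1<\alpha<2,\\[2pt]
\log m=o(n^{\lambda/(4\lambda+2)})&\text{when }\alpha=1,\\[2pt]
\log m=o(n^{\lambda/(2\lambda+1)})&\text{when }\alpha<1.
\end{array}
\]
\end{corollary}

We turn to the $CTE$, whose level may tend to one. Put $\phi(x)=\min(x,x^\gamma)\,\ell(x)$.

\begin{theorem}\label{th-cte}
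Let $1<\alpha<2$, $k=k_n$, $t=t_n\in[1/2,1)$ and $x=mk/(n(1-t))$, and suppose that $\log x\le\sqrt k$. The minimax rates over $\mathcal H_n$ are
\[
\frac{q(k/n)}{\sqrt k}\,\phi(x)\quad\text{for }\mathbb L_m(t),\qquad
\frac{q(k/n)}{\sqrt k}\Big(\phi(x)+\frac{mk}n\Big)\quad\text{for }\mathbb C_m(t).
\]
The estimators $\wh{\mathbb L}_m(t)$ and $\wh{\mathbb C}_m(t)$ attain them simultaneously: the supremum, over all such $(m,t)$, of the ratio of the error to the rate is $O_\PP(1)$.
\end{theorem}

For $m=1$ and fixed $t$, this shows that the estimator of \cite{necir} is rate optimal. For large $m$ and fixed $t$, the loading has order $q(1/m)$, so the error on the $CTE$ is negligible compared with the loading in the same range of $m$ as above. The loading itself can be estimated for exponentially large portfolios.

Confidence intervals follow from Peng's theorem \cite{peng}, which we use in the one-sided form recalled in \cite{brahimi}: if $F$ is continuous and satisfies (\ref{hall}) with $1<\alpha<2$, and if $k\to\infty$ and $k=o(k_n)$, then
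\begin{equation}\label{peng}
\frac{n(\wh\mu-\mu)}{\sqrt k\,X_{n-k:n}}\to_d\mathcal N(0,\sigma^2(\alpha)),\qquad \sigma^2(\alpha)=\frac{\alpha}{(\alpha-1)^4(2-\alpha)} .
\end{equation}

\begin{corollary}\label{cor-ci}
Under the conditions of (\ref{peng}), for fixed $t$ and $mk/n\to\infty$,
\[
\frac{n\big(\wh{\mathbb C}_m(t)-\mathbb C_m(t)\big)}{m\sqrt k\,X_{n-k:n}\,\sigma(1/\wh\gamma_k)}\to_d\mathcal N(0,1).
\]
\end{corollary}

In practice the envelope, and hence $k_n$, is unknown. Searching for the best $k$ costs an iterated logarithm in tail index estimation \cite{carpentier,boucheron}. No such cost arises if the user prescribes the required accuracy $\eta_n$. Let $\wh k$ be the smallest power of two, $k<n$, such that
\begin{equation}\label{rule}
\psi_{\wh\gamma_k}(mk/n)\le\eta_n\sqrt k ,
\end{equation}
and let $\wh k=1$ if there is none. This rule involves no second-order parameter.

\begin{theorem}\label{th-ad}
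Let $m\ge n$ and $\eta_n\to0$. For every $\alpha\in(0,2)$ and every envelope such that the rate (\ref{rate}) is $O(\eta_n)$, the estimator $\wh F^{*m}$ computed with $k=\wh k$ has error $O_\PP(\eta_n)$ uniformly over $\mathcal H_n$.
\end{theorem}

The idea of \cite{brahimi,laidi} is to fit a second power term with an unknown exponent. We now determine what this gains, for any number $J$ of terms. Let $1<\alpha<2$, $A(s)=Ms^\lambda$ and $\nu\ge\lambda$. Let $I\subset(-\infty,1)$ be a compact interval with $\gamma$ in its interior, and let $\mathcal P$ be the set of sums $\sum_{j\le J}a_js^{-g_j}$ with $a_j\in\mathbb R$ and $g_j\in I$. Denote by $\mathcal B_n$ the set of members of $\mathcal H_n$ such that, for some $f\in\mathcal P$,
\begin{equation}\label{B}
|q(s)-f(s)|\le Ms^\nu q(s),\qquad 0<s\le s_0 .
\end{equation}
Take $k=\lfloor n^{2\nu/(2\nu+1)}\rfloor$, and let $\wh f$ minimize $\int_{k/n}^{2k/n}|q_n-f|$ over $\mathcal P$ to within $X_{n-k:n}/n$. Set $\check q=\wh f$ on $(0,k/n)$ and $\check q=q_n$ elsewhere. We estimate $F$ by the law of $\check q(U)$, where $U$ is uniform on $(0,1)$.

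\begin{theorem}\label{th-br}
For fixed $t\in[1/2,1)$ and any $m$, the minimax rate for $\mathbb C_m(t)$ over $\mathcal B_n$ is $m\sqrt k\,q(k/n)/n$. For $m\ge n$, a uniformly consistent estimator of $F^{*m}$ over $\mathcal B_n$ exists if and only if $m=o(n^{\kappa(\nu)})$. The estimator based on $\check q$ achieves both results.
\end{theorem}

Unlike in \cite{brahimi,laidi}, the second term is not required to dominate the sampling noise. Finally, some second-order information cannot be dispensed with.

\begin{theorem}\label{th-no}
Let $1<\alpha<2$. An estimator of $F^{*m}$ which is consistent at every $F$ with $1-F(y)\sim y^{-\alpha}$ exists if and only if $m=o(n)$. Moreover, for fixed $t$, no estimator of $\mathbb C(t)$ has error $o_\PP(n^{1/\alpha-1})$ at every such $F$.
\end{theorem}

\section{Application to the Fr\'echet and Burr models}\label{sect-3}
We consider the two families of \cite{laidi}.
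\begin{description}
\item[Fr\'echet model:] $F(y)=\exp(-y^{-\alpha})$. Here $q(s)=s^{-\gamma}(1-\gamma s/2+O(s^2))$, so $\lambda=1$, and $\nu=2$ with $J=2$.
\item[Burr model:] $F(y)=1-(1+y)^{-\alpha}$. Here $q(s)=s^{-\gamma}-1$, so $\lambda=\gamma$, and every $\nu$ is allowed with $J=2$.
\end{description}
Table \ref{table1} is computed from Theorems \ref{th-law} and \ref{th-br}, for the classes with these parameters. In every row, the exponent $\kappa$ is to be compared with the value $1$ which holds for a finite variance.

\begin{table}[ht]
\centering
\caption{Exponent $\kappa$ of the largest portfolio, and minimax rate for the law of the centred total of $n$ losses.}\label{table1}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
Model&$\alpha$&$\kappa$, one term&$\kappa$, two terms&rate for $F^{\circ n}$ on $\mathcal H_n$\\ \hline
Fr\'echet&$1.5$&$4/3$&$7/5$&$n^{-1/3}\log n$\\
Fr\'echet&$1.75$&$10/9$&$17/15$&$n^{-1/3}\log n$\\
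Burr&$1.5$&$9/7$&any value below $3/2$&$n^{-2/7}\log n$\\
Burr&$1.75$&$49/45$&any value below $7/6$&$n^{-4/15}\log n$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sect-4}
When the variance is infinite, the fluctuations of a total come from the tail, which extreme value methods can extrapolate. A sample can therefore determine the risk of a portfolio much larger than itself. We have found the exact range of portfolio sizes, the optimal accuracy within this range, and the gain due to bias reduction. The results are sharp up to constants. The best constants and the behaviour in moderate samples have not been studied here.

\section{Proofs}\label{sect-5}
The letters $K$ and $c$ denote positive constants which may change from line to line. They do not depend on $n$, $m$, $t$ or the member of the class, and $n$ is always large. We write $p=1-t$, and we often use $\ell(xy)\le\ell(x)\ell(y)$. The variables $U_1,\dots,U_m$ are independent and uniform on $(0,1)$, and expectations involving them are taken with the data fixed. The definition of an envelope gives $k_n\to\infty$, $k_n/n\to0$ and $A(k_n/n)\asymp k_n^{-1/2}$.

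\subsection{Three lemmas}
In this subsection and the next, $\gamma>1/2$ and $k$ is any sequence with $k\to\infty$ and $k=O(k_n)$. Put
\[
\ep=k/n,\qquad \delta=k^{-1/2},\qquad b=\delta\ep q(\ep),\qquad D=\wh q-q .
\]
Every member of $\mathcal H_n$ satisfies (\ref{H}) with exponent $\gamma$ and with $A_n=A+k_n^{-1/2}$ in place of $A$. We use (\ref{H}) in this form, and note that $A_n(3\ep)\le K\delta$. Fix $1/2<\theta<\gamma_0<\min(\gamma,1)$. Decreasing $s_0$ enlarges the class, so we may assume that $A_n(s_0)\le\gamma-\gamma_0$. Then $\tilde q(s)=q(s\wedge s_0)\ge q(s)$ satisfies
\begin{equation}\label{potter}
c\,(s/u)^{\gamma_0}\le\tilde q(u)/\tilde q(s)\le K(s/u)^{2\gamma},\qquad0<u\le s\le1 .
\end{equation}

\begin{lemma}\label{lem-q}
For each $\eta>0$ there is $K$ such that, under every member of $\mathcal H_n$, with probability at least $1-\eta$,
\begin{align}
|\log(\wh q(s)/q(s))|&\le K\{\delta\ell(\ep/s)+A(s)\},&&0<s\le s_0/2,\label{E1}\\
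\textstyle\int_\ep^1|D|&\le Kb,\label{E2}\\
\textstyle\int_{1-s}^1|D|&\le Kb\,s^{1-\theta},&&0<s\le1/2.\label{E3}
\end{align}
Inequality (\ref{E2}) requires only that $k\to\infty$ and $k/n\to0$.
\end{lemma}

\begin{proof}
Write $X_{n-i+1:n}=q(\xi_i)$ with $\xi_i=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of standard exponential variables. Doob's inequality for the reverse martingale $\Gamma_i/i$ gives
\[
\sup_{\ep\le s<1}|\xi_{\lfloor ns\rfloor+1}/s-1|=O_\PP(\delta).
\]
With (\ref{H}), this proves (\ref{E1}) for $s\ge\ep$. Next, $\bar E_k=k^{-1}\sum_{i\le k}\log(\xi_{k+1}/\xi_i)$ is distributed as the mean of $k$ standard exponential variables. When $\xi_{k+1}\le s_0$,
\begin{equation}\label{hillb}
|\wh\gamma_k-\gamma|\le\gamma|\bar E_k-1|+A_n(\xi_{k+1})(1+\bar E_k).
\end{equation}
Hence $\wh\gamma_k-\gamma=O_\PP(\delta)$, and (\ref{H}) gives (\ref{E1}) for $s<\ep$.

Let $F_n$ be the empirical cdf. With probability tending to one, $q_n(\ep)\le2q(\ep)$ and $q_n(1/2)\le q(s_0)$. On this event, computing the areas between the graphs horizontally gives
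\[
\int_\ep^1|D|\le\int_0^{2q(\ep)}|F_n-F|,\qquad
\int_{1-s}^1|D|\le\int_0^{q(s_0)}|F_n\wedge s-F\wedge s| .
\]
The first bound has expectation at most
\[
n^{-1/2}\int_0^{2q(\ep)}(1-F)^{1/2}\le Kn^{-1/2}\sum_{j\ge0,\ 2^j\ep<1}(2^j\ep)^{1/2}\tilde q(2^j\ep)\le Kb,
\]
by (\ref{potter}). This proves (\ref{E2}).

For the second bound, $\E|F_n\wedge s-F\wedge s|\le(2s/n)^{1/2}$ at every point. This is clear where $F\le2s$. Where $F>2s$, the left side is at most $s\PP(F_n<F/2)\le2s(nF)^{-1/2}$. Also $q(s_0)n^{-1/2}\le Kb$ by (\ref{potter}). Multiply by $s^{\theta-1}$, sum over $s=2^{-j}$, and apply Markov's inequality to obtain (\ref{E3}).
\end{proof}

From now on we work on the event of Lemma \ref{lem-q}, so that the arguments for the upper bounds are deterministic. For an integrable function $g$ on $(0,1)$, write
\[
\bar g=\int_0^1g,\qquad H_g(s)=\int_0^s(g-\bar g),\qquad T_g=\sum_{i=1}^m\big(g(U_i)-\bar g\big).
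\]
For $p\in(0,1]$, let $C_p(Y)=\inf_z\{z+\E(Y-z)_+/p\}$. This is the $CTE$ of $Y$ at level $1-p$. It is subadditive, and $C_1(Y)=\E Y$.

Adding up the errors of the $m$ summands would ignore the cancellation in the centred total. The next lemma treats the estimation error as one more risk, which is diversified along with the portfolio.

\begin{lemma}\label{lem-cx}
Let $f_1,f_2,g$ be nonincreasing and integrable, with $|H_{f_1}-H_{f_2}|\le H_g$. Then, for all $m$, $p$ and $z$,
\[
|C_p(T_{f_1})-C_p(T_{f_2})|\le C_p(|T_g|),\qquad
|\E(T_{f_1}-z)_+-\E(T_{f_2}-z)_+|\le\E|T_g| .
\]
\end{lemma}

\begin{proof}
Two centred variables are ordered in the convex order if and only if their integrated upper quantile functions are ordered, and the convex order is preserved by independent sums \cite[Section 3.A]{shaked}. Since $f_2+g$ is nonincreasing and $H_{f_1}\le H_{f_2+g}$, the variable $T_{f_1}$ is smaller than $T_{f_2}+T_g$ in this order. Now use the subadditivity of $C_p$ and of the positive part, and then exchange $f_1$ and $f_2$.
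\end{proof}

The inequality of von Bahr and Esseen \cite{bahr} states that $\E|\sum Y_i|^r\le2\sum\E|Y_i|^r$ for independent centred $Y_i$ and $1\le r\le2$. Since $C_p(|Y|)\le p^{-1/r}\|Y\|_r$, it gives
\begin{equation}\label{vbe}
C_p(|T_g|)\le4(m/p)^{1/r}\|g\|_r,\qquad1\le r\le2 .
\end{equation}
Apply this with $r=1$ to the part of $g$ on $(0,p/m)$, and with $r=2$ to the rest. For $j\in\{0,1\}$ and $\gamma'$ in a compact subset of $(1/2,1)$, we obtain
\begin{equation}\label{mom}
|g(s)|\le\ell^j(\ep/s)s^{-\gamma'}\ \text{for all }s\quad\Longrightarrow\quad
C_p(|T_g|)\le K\ell^j(m\ep/p)(m/p)^{\gamma'} .
\end{equation}

The last lemma supplies the smoothness that $F$ may lack. It conditions on all the summands except the largest, a device used in simulation by Asmussen and Binswanger \cite{asmussen}. Put $V=U_{2:m}$ and $W=U_{1:m}/V$. Then $W$ is uniform and independent of $(U_{2:m},\dots,U_{m:m})$. Define
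\[
Z=\tilde q(V)W^{-\gamma},\qquad R=\sum_{i\ge2}q(U_{i:m}),\qquad\wh R=\sum_{i\ge2}\wh q(U_{i:m}).
\]
Let $G_m$ and $\wh G_m$ be the cdfs of $Z+R$ and $Z+\wh R$, and let $w(v)=\delta\ell(\ep/v)+A(v)$.

\begin{lemma}\label{lem-sm}
If $m\ep\ge1/3$, then
\begin{equation}\label{EV}
\E\,w(V)\le K\delta\ell(m\ep),\qquad\E[1/\tilde q(V)]\le K/q(1/m),
\end{equation}
and $\|F^{*m}-G_m\|+\|\wh F^{*m}-\wh G_m\|\le K\delta\ell(m\ep)$. Both $G_m$ and $\wh G_m$ have densities whose total variation on the real line is at most $K/q(1/m)$.
\end{lemma}

\begin{proof}
The density of $mV$ is at most $ze^{-z/2}$. Moreover $A(V)\le KA(1/m)(1+mV)^K$ and $A(1/m)\le K\delta$. With (\ref{potter}), these facts give (\ref{EV}).

Condition on $U_{2:m},\dots,U_{m:m}$, with $V=v\le s_0/2$, and let $Y=\log(1/W)$. By (\ref{H}) and (\ref{E1}), both $\log(q(vW)/q(v))$ and $\log(\wh q(vW)/q(v))$ lie between the two variables $\gamma Y\pm Kw(v)(1+Y)$. Since $Y$ is standard exponential, the conditional cdfs of $q(vW)$ and $\wh q(vW)$ are within $Kw(v)$ of that of $Z$. For $v>s_0/2$ this is trivial, because $w(v)\ge A(s_0/2)$. Adding $R$ or $\wh R$ and averaging proves the approximation.

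Finally, the conditional density of $Z$ has total variation $2/(\gamma\tilde q(V))$. The densities of $G_m$ and $\wh G_m$ are mixtures of its translates.
\end{proof}

\subsection{Upper bounds in Theorems \ref{th-law} and \ref{th-cte}}\label{upper}
\emph{The $CTE$.} Let $\gamma<1$. By (\ref{H}) and (\ref{E1}), we have $|D|\le Kg_1$ on $(0,\ep)$, where
\[
g_1(s)=\delta q(\ep)\,\ell(\ep/s)\,(\ep/s)^{\gamma'}\,\mathbf 1\{s<\ep\},\qquad\gamma'=\gamma+K\delta .
\]
This function is nonincreasing, and $b\le\bar g_1\le Kb$. With (\ref{E2}), we get
\begin{equation}\label{L1}
|\wh\mu-\mu|\le\|D\|_1\le Kb .
\end{equation}
Put $g_2(s)=-b(1-s)^{-\theta}$, which is also nonincreasing. We claim that $|H_D|\le H_g$ for $g=K(g_1+g_2)$. Both $H_{g_1}$ and $H_{g_2}$ are nonnegative, and there are three ranges to check.
\begin{itemize}
\item For $s\le\ep$, we have $|H_D(s)|\le K\int_0^sg_1+Kbs\le K\int_0^sg_1$, while $H_{g_1}(s)\ge(1-\ep)\int_0^sg_1$.
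\item For $\ep\le s\le1/2$, we have $|H_D(s)|\le Kb$, while $H_{g_1}(s)=(1-s)\bar g_1\ge b/2$.
\item For $s\ge1/2$, (\ref{E3}) and (\ref{L1}) give $|H_D(s)|\le Kb(1-s)^{1-\theta}$, while
\[
H_{g_2}(s)=\frac{b}{1-\theta}\big\{(1-s)^{1-\theta}-(1-s)\big\}\ge cb(1-s)^{1-\theta}.
\]
\end{itemize}
Let $x=m\ep/p$. Inequality (\ref{vbe}) with $r=1$ gives $C_p(|T_g|)\le Kbm/p=K\delta q(\ep)x$. For $x\ge1$, we use instead (\ref{mom}) for $g_1$, and (\ref{vbe}) with $r=1/\gamma_0$ for $g_2$. Since $b(m/p)^{\gamma_0}\le\delta q(\ep)x^{\gamma'}$ in this range, we obtain, for all $m$ and $p\in(0,1]$,
\begin{equation}\label{Tg}
C_p(|T_g|)\le K\delta q(\ep)\min(x,x^{\gamma'})\,\ell(x).
\end{equation}
By Lemma \ref{lem-cx}, this bounds $|\wh{\mathbb L}_m(t)-\mathbb L_m(t)|$. If $0\le\log x\le\sqrt k$, then $x^{\gamma'}\le Kx^\gamma$. Adding $m|\wh\mu-\mu|\le K\delta q(\ep)m\ep$ completes the upper bounds of Theorem \ref{th-cte}. They hold on one event for all $(m,t)$.

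\medskip
\emph{The centred total.} Let $\gamma<1$ and $x=m\ep\ge1$. We may assume that $\delta\ell(x)\le1$, and then $q(\ep)x^{\gamma'}\le Kq(1/m)$. Write $m=m_1+m_2$ with $m_1,m_2\ge m/3$, so that
\[
\wh F^{\circ m}-F^{\circ m}=(\wh F^{\circ m_1}-F^{\circ m_1})*F^{\circ m_2}+(\wh F^{\circ m_2}-F^{\circ m_2})*\wh F^{\circ m_1}.
\]
By Lemma \ref{lem-sm}, at a cost $K\delta\ell(x)$, we may replace each right-hand factor by a law whose density has total variation at most $K/q(1/m)$. Each left-hand factor is the derivative of
\[
z\mapsto\E(T_{\wh q}-z)_+-\E(T_q-z)_+,
\]
taken with $m_1$ or $m_2$ summands. By Lemma \ref{lem-cx} and (\ref{Tg}) with $p=1$, this function is bounded by $K\delta\ell(x)q(1/m)$. An integration by parts yields $\|\wh F^{\circ m}-F^{\circ m}\|\le K\delta\ell(x)$.

\medskip
\emph{The total.} Let $\gamma>1/2$ and $x=m\ep\ge1$, and assume again that $\delta\ell(x)\le1$. The conditional density of $Z$ is at most $1/(\gamma\tilde q(V))$, so
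\[
\|\wh G_m-G_m\|\le K\,\E\min\{1,|\wh R-R|/\tilde q(V)\}.
\]
The event $V>s_0/2$ has probability at most $K\E\,w(V)$. Given $V=v\le s_0/2$, the conditional mean of $|\wh R-R|$ is at most
\[
|D(v)|+2m\int_{v\wedge(1/m)}^{1/m}|D|+2m\int_{1/m}^1|D| .
\]
By (\ref{E1}) and the monotonicity of $q$, the first two terms, divided by $q(v)$ and truncated at $1$, are at most $Kw(v)$. For the third term, (\ref{H}) gives $q(u/m)\le Ku^{-\gamma}q(1/m)$ for $1\le u\le x$. Hence, by (\ref{E1}) and (\ref{E2}),
\[
\frac m{q(1/m)}\int_{1/m}^1|D|\le K\delta\int_1^xu^{-\gamma}\ell(x/u)\,du+K\delta x^{1-\gamma}\le K\delta\psi_\gamma(x).
\]
The function $\min(1,\cdot)$ is concave and subadditive, so Lemma \ref{lem-sm} now gives
\begin{equation}\label{Kol}
\|\wh F^{*m}-F^{*m}\|\le K\psi_\gamma(mk/n)/\sqrt k .
\end{equation}
Finally, for any $F$ and $m\le n$, the sample provides $\lfloor n/m\rfloor$ independent copies of $S_m$. Their empirical cdf has error $O_\PP(\sqrt{m/n})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. \qed

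\subsection{Lower bounds in Theorems \ref{th-law} and \ref{th-cte}}
Following Hall and Welsh \cite{hallwelsh}, we change the index beyond a threshold. Let $F_0$ and $F_1$ have upper quantile functions
\[
q_0(s)=s^{-\gamma},\qquad q_1(s)=s^{-\gamma}\max(1,\ep/s)^h,
\]
where now $\ep\in(0,1]$ and $h>0$ are any numbers with
\begin{equation}\label{adm}
h\le\min\{A(\ep),\,k_n^{-1/2},\,\gamma(n\ep)^{-1/2}\}.
\end{equation}
For $q_1$ and the exponent $\gamma+h$, the left side of (\ref{H}) vanishes if $s\le\ep$, and is at most $h\log(s/u)$ otherwise. So both laws belong to $\mathcal H_n$. Their Kullback--Leibler divergence is $\ep\{h/\gamma-\log(1+h/\gamma)\}\le1/(2n)$. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. Therefore, under one of them, any estimator errs with probability at least $1/4$ by at least half the distance between the two targets. It remains to bound these distances from below. In this subsection $D=q_1-q_0\ge0$.

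\medskip
\emph{The total.} Let $S=\sum q_0(U_i)$, and suppose that $(S-a_m)/v_m$ is tight for some constants $a_m$ and $v_m$. We use the implication
\begin{equation}\label{sep}
\PP\Big(\sum D(U_i)\ge\zeta v_m\Big)\ge c\quad\Longrightarrow\quad\|F_1^{*m}-F_0^{*m}\|\ge c'\min(1,\zeta).
\end{equation}
To prove it, add $\sum D(U_i)$ to $S$ in $\arctan((S-a_m)/v_m)$. This never decreases the variable, and by tightness it increases it by a constant multiple of $\min(1,\zeta)$ with probability at least $c/2$. On the other hand, the expectation changes by at most $\pi\|F_1^{*m}-F_0^{*m}\|$.

For $\alpha<2$, the stable limit theorem allows $v_m=m^\gamma$. Suppose that $x=m\ep\ge1$. We have $D\ge hm^\gamma\chi$, where
\[
\chi(s)=(ms)^{-\gamma}\log(\ep/s)\,\mathbf 1\{1/(4m)<s<\ep\}.
\]
The sum $\sum\chi(U_i)$ has mean $\int_{1/4}^xu^{-\gamma}\log(x/u)\,du\ge c\psi_\gamma(x)$, and its terms lie in $[0,K\ell(x)]$. Its second moment is therefore at most $K$ times its squared mean. The Paley--Zygmund inequality and (\ref{sep}) give
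\begin{equation}\label{S1}
\|F_1^{*m}-F_0^{*m}\|\ge c\min\{1,h\psi_\gamma(m\ep)\}.
\end{equation}
The choice $\ep=\max(k_n/n,1/m)$ and $h=c(n\ep)^{-1/2}$ satisfies (\ref{adm}), and proves part (a) of Theorem \ref{th-law}.

For $\alpha>2$, take $v_m=\sqrt m$, $\ep=1$ and $h=cn^{-1/2}$. Since $D\ge h$ on $(0,1/e)$, (\ref{sep}) applies with $\zeta=c\sqrt{m/n}$. This proves part (c).

\medskip
\emph{The $CTE$.} Let $1<\alpha<2$ and $p\le1/2$. Let $B$ be the event, of probability $p$, that $T_{q_0}$ exceeds its quantile of level $1-p$. Then $C_p(T_{q_0})=\E(T_{q_0}\mid B)$ and $C_p(T_{q_1})\ge\E(T_{q_1}\mid B)$. Hence
\begin{align*}
C_p(T_{q_1})-C_p(T_{q_0})&\ge\frac mp\,\mathrm{Cov}(D(U_1),\mathbf 1_B)\\
&=\frac mp\int_0^\ep(-D'(s))\big\{\PP(B,\,U_1\le s)-ps\big\}\,ds .
\end{align*}
For $s<\ep$, direct differentiation gives $-sD'(s)\ge chs^{-\gamma}\ell(\ep/s)$. The term in braces is nonnegative, because $\PP(B\mid U_1=u)$ is nonincreasing in $u$.

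By (\ref{mom}), the quantile which defines $B$ is at most $K(m/p)^\gamma$, and the sum of the last $m-1$ centred terms exceeds $-Km^\gamma$ with probability at least $3/4$. So $\PP(B\mid U_1=u)\ge3/4$ for $u\le cp/m$, and the term in braces is at least $s/4$ for $s\le cp/m$. Integrating over $s\le\min(\ep,cp/m)$, we find
\begin{equation}\label{S2}
C_p(T_{q_1})-C_p(T_{q_0})\ge ch\ep^{-\gamma}\phi(m\ep/p).
\end{equation}
The means of the two totals differ, in the same direction, by
\begin{equation}\label{S3}
m\int_0^1D\ge h\ep^{-\gamma}m\ep .
\end{equation}
Take $\ep=k_n/n$ and $h=ck_n^{-1/2}$. Since $q_0(\ep)=q_1(\ep)=\ep^{-\gamma}$, Theorem \ref{th-cte} follows.

\medskip
\emph{The centred total.} Let $\ep=k_n/n$, $x=m\ep\ge1$ and $h=c\min\{k_n^{-1/2},1/\ell(x)\}$. Let $z_0$ and $z_1$ be the upper quantile functions of $T_{q_0}$ and $T_{q_1}$, and put
\[
\Lambda(p)=\int_0^p(z_1-z_0)=p\{C_p(T_{q_1})-C_p(T_{q_0})\}.
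\]
By (\ref{S2}), $\Lambda(1/2)\ge ch\ell(x)m^\gamma$. On the other hand, $D(s)\le h\ep^h\ell(\ep/s)s^{-\gamma-h}$ and $x^h\le K$. Subadditivity and (\ref{mom}) then give
\[
\Lambda(p)\le pC_p(|T_D|)\le Kh\ell(x)m^\gamma\,\ell(1/p)\,p^{1-\gamma-h}.
\]
For a small constant $p_0$, we thus have $\int_{p_0}^{1/2}(z_1-z_0)\ge ch\ell(x)m^\gamma$. By (\ref{mom}), $\E|T_{q_0}|+\E|T_{q_1}|\le Km^\gamma$, so $|z_0|$ and $|z_1|$ are at most $Km^\gamma$ on $[p_0,1/2]$. The area between their graphs over this interval is therefore at most $2Km^\gamma\|F_1^{\circ m}-F_0^{\circ m}\|$. Hence $\|F_1^{\circ m}-F_0^{\circ m}\|\ge ch\ell(x)$, which proves part (b) of Theorem \ref{th-law}. \qed

\subsection{Proof of Corollaries \ref{cor-hor} and \ref{cor-ci}}
For $\alpha\ne2$, Corollary \ref{cor-hor} follows from Theorem \ref{th-law} and $k_n\asymp n^{2\lambda/(2\lambda+1)}$. For $\alpha=2$, block sums give sufficiency. For necessity, suppose that $m\ge cn$ along a subsequence. Keep $q_0(s)=s^{-1/2}$, put $\ep=k_n/n$ and $h=c_0(n\log n)^{-1/2}$ with $c_0$ small, and define
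\[
1-F_1(y)=y^{-2}\big\{1+h(\min(y,\ep^{-1/2})-1)\big\},\qquad y\ge1 .
\]
The ratio $q_1/q_0$ is constant on $(0,\ep]$ and lies in $[1,1+h\ep^{-1/2}]$. Since $h\ep^{-1/2}=o(A(\ep))$, we have $F_1\in\mathcal H_n$. The likelihood ratio differs from $1$ by at most $h\min(y,\ep^{-1/2})$, so the $\chi^2$-divergence is at most $2c_0^2/n$.

On $(\ep,1/4)$ we have $D(s)\ge ch/s$. As $m\ep\to\infty$, Chebyshev's inequality gives $\sum D(U_i)\ge chm\log n$ with probability tending to one. For this Pareto law we may take $v_m=\sqrt{m\log m}$. So (\ref{sep}) applies with $\zeta$ bounded away from zero, and no estimator is uniformly consistent.

For Corollary \ref{cor-ci}, we have $x^{\gamma'}\ell(x)=o(x)$ as $x\to\infty$. By (\ref{Tg}),
\[
\wh{\mathbb C}_m(t)-\mathbb C_m(t)=m(\wh\mu-\mu)+o_\PP(mb).
\]
The result follows from (\ref{peng}), since $X_{n-k:n}/q(\ep)\to1$ and $\wh\gamma_k\to\gamma$ in probability. \qed

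\subsection{Proof of Theorem \ref{th-ad}}
Put $\rho(k)=\psi_\gamma(mk/n)/\sqrt k$. Since $\gamma>1/2$, we have $\rho(yk)\le Ky^{-c}\rho(k)$ for $y\ge1$. Let $k_*$ be the smallest power of two with $\rho(k_*)\le2\eta_n$. Then $k_*\to\infty$, and $k_*=O(k_n)$ because $\rho(k_n)=O(\eta_n)$. Choose a constant integer $j_0$ such that $k^*=2^{j_0}k_*$ satisfies $\rho(k^*)\le\eta_n/2$.

Let $\mathcal K$ be the set of powers of two $k\le k^*$ with $\ell(mk/n)\le\eta_n\sqrt k$. It contains $k^*$, and also every power of two $k\le k^*$ which satisfies (\ref{rule}). Summing from its smallest element gives
\[
\sum_{k\in\mathcal K}\frac{\ell(mk/n)}{\sqrt k}\le\eta_n\sum_{j\ge0}(1+j)2^{-j/2}\le K\eta_n .
\]
The event $\xi_{k^*+1}\le2k^*/n$ has probability tending to one. Restricted to it, $|\wh\gamma_k-\gamma|$ has expectation at most $K/\sqrt k$ for $k\le k^*$, by (\ref{hillb}). Therefore
\[
\max_{k\in\mathcal K}|\wh\gamma_k-\gamma|\,\ell(mk/n)=O_\PP(\eta_n).
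\]
Now $|\log(\psi_{\gamma'}(x)/\psi_\gamma(x))|\le|\gamma'-\gamma|\log x$ for every $\gamma'$. So, with probability tending to one, (\ref{rule}) holds at $k^*$ and fails at every power of two below $k_*$. Then $\wh k$ is one of the $j_0+1$ deterministic values $k_*,2k_*,\dots,k^*$. By (\ref{Kol}), each of them gives an error $O_\PP(\eta_n)$. \qed

\subsection{Proof of Theorem \ref{th-br}}
We need a standard type of extrapolation inequality for exponential sums. If $f$ is the difference of two members of $\mathcal P$, then, for every $\ep>0$,
\begin{equation}\label{extra}
\int_0^\ep|f|\le K\int_\ep^{2\ep}|f| .
\end{equation}
Indeed, $u(y)=e^{-y}f(2\ep e^{-y})$ solves $\prod_{j\le2J}(d/dy+1-g_j)u=0$ for some $g_j\in I$. Let $\mathbf u$ be its vector of initial values at $y=0$. The companion matrices form a compact set and have negative eigenvalues, so $\int_0^\infty|u|\le K|\mathbf u|$. Also, $\int_0^{\log2}|u|$ is continuous and positive on the compact set $I^{2J}\times\{|\mathbf u|=1\}$, so it is at least $c|\mathbf u|$. This proves (\ref{extra}).

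Define $\ep$, $\delta$ and $b$ from the value of $k$ in the theorem, so that $\ep^\nu\asymp\delta$. Let $f$ be as in (\ref{B}). Then $\int_0^{2\ep}|q-f|\le Kb$. By (\ref{E2}) and the definition of $\wh f$, we get $\int_\ep^{2\ep}|\wh f-f|=O_\PP(b)$. Hence (\ref{extra}) and (\ref{E2}) give $\|\check q-q\|_1=O_\PP(b)$. The two totals $\sum\check q(U_i)$ and $\sum q(U_i)$ are thus at $L^1$-distance $O_\PP(mb)$. This proves the upper bound for the $CTE$.

Suppose next that $n\le m=o(n^{\kappa(\nu)})$. By (\ref{H}),
\[
mb/q(1/m)\asymp\delta(m\ep)^{1-\gamma}\asymp(m/n^{\kappa(\nu)})^{1-\gamma}\to0 .
\]
By Lemma \ref{lem-sm}, applied with $k_n$, the law $F^{*m}$ gives mass at most $K\zeta+o(1)$ to any interval of length $\zeta q(1/m)$. Consistency follows from Markov's inequality on letting $\zeta\to0$.

For the lower bounds, take $h=c\delta$, which satisfies (\ref{adm}). The function $f(s)=\ep^hs^{-\gamma-h}$ equals $q_1$ on $(0,\ep]$. For $s>\ep$,
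\[
|q_1(s)-f(s)|/q_1(s)\le h\log(s/\ep)\le h(s/\ep)^\nu/\nu\le Ms^\nu
\]
if $c$ is small. So $F_0$ and $F_1$ belong to $\mathcal B_n$, and (\ref{S1})--(\ref{S3}) finish the proof. \qed

\subsection{Proof of Theorem \ref{th-no}}
Block sums are consistent when $m=o(n)$. Suppose that $m\ge cn$ along a subsequence, and that an estimator $\Phi_n$ is consistent at every law of the theorem. We combine Baire's theorem with contiguity.

Let $\mathcal X$ be the set of continuous probability densities $f$ on $[0,1]$ with $f(0)=1$ and $1/2\le f\le2$. It is complete in the supremum norm. Let $F_f$ be the law of $Y^{-\gamma}$ when $Y$ has density $f$, so that $1-F_f(y)\sim y^{-\alpha}$. The sets
\[
\mathcal X_N=\big\{f:\ \E_f\min(1,\|\Phi_n-F_f^{*m_n}\|)\le1/4\ \text{ for all }n\ge N\big\}
\]
are closed and cover $\mathcal X$. Hence some $\mathcal X_N$ contains a ball. Moving its centre $f$ slightly towards the constant density, we may assume that $1/2<f<2$.

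There is then $\eta>0$ such that, for each fixed $k$ and all large $n$,
\[
f_n(s)=f(s)+\eta\sin(2\pi ns/k)\,\mathbf 1\{s\le k/n\}
\]
belongs to $\mathcal X_N$. Its $\chi^2$-divergence from $f$ is at most $2\eta^2k/n$, so the samples from $F_{f_n}$ are contiguous to those from $F_f$. Thus $\|\Phi_n-F_f^{*m}\|\to0$ in probability under $f_n$ as well.

The means of $F_{f_n}$ and $F_f$ differ by $c_3\eta(k/n)^{1-\gamma}$, where $c_3=\int_0^1s^{-\gamma}\sin(2\pi s)\,ds>0$. Along the subsequence, the means of the two totals therefore differ by at least $c\eta k^{1-\gamma}m^\gamma$. By (\ref{mom}), each total lies within $Km^\gamma$ of its mean with probability at least $9/10$, where $K$ does not depend on $k$. For a large fixed $k$, we get $\|F_{f_n}^{*m}-F_f^{*m}\|\ge4/5$. This contradicts $f_n\in\mathcal X_N$.

For the last statement, repeat the argument with the loss $\min(1,n^{1-\gamma}|\Phi_n-\mathbb C(t)|)$. The $CTE$ is continuous in $f$. For large $n$, replacing $f$ by $f_n$ increases it by $c_3\eta(k/n)^{1-\gamma}/(1-t)$, which exceeds $2n^{\gamma-1}$ when $k$ is large. The same contradiction follows. \qed

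\end{document}
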